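# Kernel Choice under Symmetry: Consistency of the Generalized MMD over All Invariant Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized maximum mean discrepancy (MMD) compares two distributions by maximizing the distance between their kernel embeddings over a class of kernels. Its empirical estimate is known to be consistent under capacity conditions on the class, such as finite VC-index. We show that symmetry can replace these conditions, and determine exactly how much symmetry is needed. First, on any homogeneous space $G/H$ of a Lie group with $H$ compact, the estimate is consistent for every bounded class of invariant kernels and all distributions if and only if every non-zero tangent vector has an infinite $H$-orbit. If this fails, no estimator is uniformly consistent. Second, under the same condition, the error has the parametric order for distributions with bounded, compactly supported densities on analytic submanifolds. Third, on Euclidean and symmetric spaces this order is attained uniformly over all distributions. In particular, maximizing over *all* isotropic kernels on a Euclidean space, sphere, projective space or hyperbolic space of dimension at least two costs only a universal constant factor relative to a single kernel. In dimension one, consistency fails.

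## 1 Introduction

A bounded positive definite (pd) kernel $k$ on a space $M$ represents a probability measure $\mathbb P$ by the element $\mathbb Pk=\int k(\cdot,x)\,d\mathbb P(x)$ of its reproducing kernel Hilbert space $\mathcal H$. The distance $\gamma_k(\mathbb P,\mathbb Q)=\|\mathbb Pk-\mathbb Qk\|_{\mathcal H}$ is the *maximum mean discrepancy* (MMD) [8]. Since it depends strongly on $k$, Sriperumbudur, Fukumizu, Gretton, Lanckriet and Schölkopf [18] introduced the generalized MMD over a class $\mathcal K$,

$$\gamma_{\mathcal K}(\mathbb P,\mathbb Q)=\sup_{k\in\mathcal K}\gamma_k(\mathbb P,\mathbb Q).\tag{1}$$

Let $\mathbb P_m,\mathbb Q_n$ be the empirical measures of independent i.i.d. samples $\{X_i\}_{i=1}^m$, $\{Y_j\}_{j=1}^n$, and scale $\mathcal K$ so that $k(x,x)\le1$. Their main estimate [18, Theorem 7] states that, with probability at least $1-\delta$,

$$|\gamma_{\mathcal K}(\mathbb P_m,\mathbb Q_n)-\gamma_{\mathcal K}(\mathbb P,\mathbb Q)|\le 4\sqrt{\frac{U_m(\mathcal K;\{X_i\})}m+\frac{U_n(\mathcal K;\{Y_j\})}n}+\Big(\sqrt8+6\sqrt{\log\tfrac4\delta}\Big)\sqrt{\frac{m+n}{mn}}.\tag{2}$$

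Here $U_m(\mathcal K;\{x_i\})=\mathbb E_\rho\sup_{k\in\mathcal K}\big|\frac1m\sum_{i<j}\rho_i\rho_jk(x_i,x_j)\big|$ is the *Rademacher chaos complexity*, and the $\rho_i$ are independent random signs. The bound yields consistency only when $U_m$ can be controlled.

**Capacity conditions on the kernel class:** In [18], this control comes from assuming that $\mathcal K$ is a VC-subgraph class or consists of mixtures from one, following [16, 23, 24]. This covers Gaussian and Laplacian kernels and scale mixtures of Gaussians. Later work treats further VC-subgraph families [17], finite dictionaries of kernels [4], and a fixed kernel composed with feature maps of bounded Gaussian complexity [11]. A user, however, often knows only which symmetries the kernel should respect. Symmetry alone does not always suffice: over all translation invariant kernels on $\mathbb R$, (1) is the uniform distance between characteristic functions, and empirical characteristic functions need not converge uniformly [7].

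**Consistency under symmetry:** In Section 2, we decide for every homogeneous space with compact isotropy group whether invariance alone guarantees consistency. The criterion is that the isotropy group moves every tangent direction along an infinite orbit. No capacity condition is imposed on $\mathcal K$, and the distributions are arbitrary. This differs from work such as [2], where the kernel is fixed and the distributions are invariant.

**Rates of convergence:** In Section 3, we show that the same criterion gives the rate $\sqrt{(m+n)/mn}$ for a broad family of distributions, which may be singular. In Section 4, we remove all assumptions on the distributions for Euclidean and symmetric spaces. For isotropic kernels the constant is universal. This extends the guarantee of [18] from mixtures of Gaussians to every isotropic kernel on $\mathbb R^d$, $d\ge2$, including compactly supported and oscillating ones.

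All proofs are in the appendix.

## 2 Invariant Kernels and Consistency

Throughout, $G$ is a second countable Lie group, $H$ is a compact subgroup with identity component $H^\circ$, and $M=G/H$ has base point $o=eH$. Every connected Riemannian manifold with a transitive isometry group has this form. We write $\mathfrak g,\mathfrak h$ for the Lie algebras, so that $H$ acts linearly on $T_oM=\mathfrak g/\mathfrak h$.

**Definition 1 (Invariant kernels).** *$\mathcal K_G$ is the class of all continuous real pd kernels on $M$ such that $k(o,o)\le1$ and $k(gx,gy)=k(x,y)$ for all $g\in G$ and $x,y\in M$.*

**Definition 2 (Rotation condition).** *The pair $(G,H)$ satisfies condition* (R) *if every non-zero vector in $T_oM$ has an infinite $H$-orbit. Equivalently, $H^\circ$ fixes no non-zero vector in $T_oM$.*

For example, $\mathbb R^d$ with its group of rigid motions satisfies (R) exactly when $d\ge2$. Our first result shows that (R) makes capacity conditions unnecessary.

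**Theorem 3 (Consistency for every invariant class).** *Suppose* (R) *holds. For all Borel probability measures $\mathbb P,\mathbb Q$ on $M$,*

$$\sup_{\mathcal K\subset\mathcal K_G}|\gamma_{\mathcal K}(\mathbb P_m,\mathbb Q_n)-\gamma_{\mathcal K}(\mathbb P,\mathbb Q)|\overset{a.s.}{\longrightarrow}0\qquad\text{as }m,n\to\infty.$$

The proof does not use covering numbers. We bound the supremum over $\mathcal K_G$ by the norm of a self-adjoint convolution operator and raise this operator to a fixed power. The power is a sum of convolutions of measures on double cosets $HgH$, and (R) forces almost all of them to have a density on one fixed subgroup. Absolute continuity of such convolutions is an idea due to Ragozin [14], who proved it for isotropy irreducible spaces. Lemma 13 gives the version needed under (R).

The next result shows that (R) cannot be weakened.

**Theorem 4 (Necessity of the rotation condition).** *Suppose* (R) *fails, and let $\gamma=\gamma_{\mathcal K_G}$. There is $c_0>0$ such that the following hold for all $m,n\ge1$.*

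*(i) For $\mathbb P=\mathbb Q$ the uniform distribution on a suitable analytic arc, $\gamma(\mathbb P_m,\mathbb Q_n)\ge2c_0$ almost surely.*

*(ii) Every estimator $\hat\gamma$ based on the two samples satisfies $\sup_{\mathbb P,\mathbb Q}\mathbb E|\hat\gamma-\gamma(\mathbb P,\mathbb Q)|\ge c_0/2$.*

## 3 Rate of Convergence on Homogeneous Spaces

Theorem 3 gives no rate. To obtain one on every homogeneous space, we use the canonical real-analytic structure of $M$.

**Definition 5 (Regular distributions).** *A distribution on $M$ is regular if it is a finite mixture of distributions, each having a bounded, compactly supported density with respect to a smooth volume measure on a connected analytic submanifold of $M$.*

The submanifolds may have any dimensions. Atoms, distributions on curves and ordinary densities on $M$ are all allowed.

**Theorem 6 (Parametric rate).** *Suppose* (R) *holds and $\mathbb P,\mathbb Q$ are regular. There is $C=C(G,H,\mathbb P,\mathbb Q)$ such that for all $m,n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

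$$\sup_{\mathcal K\subset\mathcal K_G}|\gamma_{\mathcal K}(\mathbb P_m,\mathbb Q_n)-\gamma_{\mathcal K}(\mathbb P,\mathbb Q)|\le\Big(C+\sqrt{2\log\tfrac1\delta}\Big)\sqrt{\frac{m+n}{mn}}.\tag{3}$$

The distribution in Theorem 4(i) is regular. So for regular distributions there is no intermediate case: either all of them have the rate of a single kernel, or consistency fails for one of them.

## 4 Distribution-Free Bounds on Euclidean and Symmetric Spaces

We now ask when $C$ in (3) is independent of $\mathbb P$ and $\mathbb Q$. By Theorem 4, (R) is necessary. It is sufficient for the following two families of spaces.

**Theorem 7 (Bounded chaos complexity).** *Suppose that either*

*(a) $M=\mathbb R^d$ and $G=\mathbb R^d\rtimes H$, where $H$ is any closed subgroup of $O(d)$; or*

*(b) $M$ is any connected Riemannian symmetric space and $G$ is its isometry group.*

*If* (R) *holds, then $\sup_m\sup_{x_1,\dots,x_m}U_m(\mathcal K_G;\{x_i\})<\infty$, and (3) holds for all $\mathbb P,\mathbb Q$ with $C=C(G,H)$.*

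For kernels that depend only on the distance, the constant is also independent of the space.

**Corollary 8 (Isotropic kernels).** *There is a universal constant $C$ such that $U_m(\mathcal K;\{x_i\})\le C$ for all $m$ and all $\{x_i\}$ in each of the following cases.*

*(i) $M$ is a Euclidean space, a sphere, or a real, complex, quaternionic or octonionic projective or hyperbolic space, of real dimension at least two. The class $\mathcal K$ consists of all continuous pd kernels $\psi(d(x,y))$ with $\psi(0)\le1$.*

*(ii) $M$ is arbitrary and $\tau:M\times M\to[0,\infty)$ is a fixed symmetric function. The class $\mathcal K$ consists of kernels $\psi\circ\tau$, where $\psi$ is continuous, $\psi(0)\le1$, and $\psi(\|x-y\|_2)$ is pd on $\mathbb R^2$.*

Part (ii) contains the Gaussian, Laplacian and radial basis families of [18], for which $\psi$ is a mixture of the functions $e^{-\sigma t^2}$. By Schoenberg's theorem [15], these are the profiles that are pd in every dimension. We require positive definiteness only in dimension two, and Theorem 4 shows that dimension one is not enough.

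The VC bound of [18, Corollary 10] does not apply here, even to the extreme kernels. On $\mathbb R^2$ these are $J_0(\sigma\|x-y\|_2)$, $\sigma\ge0$, where $J_0(t)=\sqrt{2/\pi t}\,(\cos(t-\pi/4)+o(1))$. By Kronecker's theorem, they take every sign pattern on any finite set of rationally independent distances. Their VC-index is therefore infinite.

The following examples show how to check (R) and how to evaluate the statistic.

**Example 9.** *Condition* (R) *holds for Grassmannians of dimension at least two, for $SO(d)$ with $d\ge3$ and bi-invariant kernels, and for positive definite matrices of determinant one. Theorem 7 covers these spaces. The condition also holds for complex flag manifolds, to which Theorems 3 and 6 apply. It fails for flat tori and for the full cone of positive definite matrices under congruence. For translation invariant kernels on $\mathbb R^{d_1}\times\dots\times\mathbb R^{d_r}$ that are isotropic in each block, it holds if and only if every $d_i\ge2$.*

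**Example 10.** *Let $\mathcal K$ be the class in Corollary 8(i) for $\mathbb R^d$, and let $\Omega_d(t)=\mathbb E\cos(t\theta_1)$ with $\theta$ uniform on the unit sphere. By Bochner's theorem,*

$$\gamma^2_{\mathcal K}(\mathbb P_m,\mathbb Q_n)=\sup_{\sigma\ge0}\iint\Omega_d(\sigma\|x-y\|_2)\,d(\mathbb P_m-\mathbb Q_n)(x)\,d(\mathbb P_m-\mathbb Q_n)(y).$$

*Maximizing over all isotropic kernels is thus a search over one real parameter.*

## 5 Conclusions

We have characterized the homogeneous spaces on which the kernel in the MMD may be chosen freely among all invariant kernels without losing consistency. On these spaces the rate is parametric for regular distributions, and on the Euclidean and symmetric ones it is parametric uniformly over all distributions. Our constants are not explicit. We have not determined whether the distribution-free bound holds on every connected homogeneous space satisfying (R).

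## A Proofs

The letters $c,C$ denote positive constants that may change from line to line and never depend on the sample sizes. Analytic submanifolds are taken to be embedded.

### A.1 Proof of Theorem 3

We begin with a reduction that is also used later. For a signed measure $\mu$ on $M$, put $\|\mu\|_G=\sup_{k\in\mathcal K_G}\|\mu k\|_{\mathcal H}$, and let

$$r_n(\mathbb P)=\mathbb E\Big\|\sum_{i=1}^n\rho_i\delta_{X_i}\Big\|_G\le n.$$

The suprema over kernels and representations below are lower semicontinuous in the sample, hence measurable.

For every $\mathcal K\subset\mathcal K_G$, the estimation error is at most $\|(\mathbb P_m-\mathbb P)-(\mathbb Q_n-\mathbb Q)\|_G$. This quantity has bounded differences $2/m$ and $2/n$. By symmetrization and McDiarmid's inequality, with probability at least $1-\delta$ it is at most

$$\frac{2r_m(\mathbb P)}m+\frac{2r_n(\mathbb Q)}n+\sqrt{2\,\frac{m+n}{mn}\log\frac1\delta}.\tag{4}$$

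The same argument for one sample, with the Borel–Cantelli lemma, shows that $r_n(\mathbb P)=o(n)$ implies $\|\mathbb P_n-\mathbb P\|_G\to0$ almost surely.

For a countable mixture, splitting the sample by component gives

$$r_n\Big(\sum_lw_l\mathbb P^{(l)}\Big)\le\sum_l\mathbb E\,r_{N_l}(\mathbb P^{(l)}),\qquad N_l\sim\mathrm{Bin}(n,w_l).\tag{5}$$

Using a Borel section of $G\to M$, we regard $\mathbb P$ as a measure on $G$. Let $\kappa$ be the Haar probability measure of $H^\circ$, and define measures on $G$ by

$$\beta(x,y)=\kappa*\delta_{x^{-1}y}*\kappa,\qquad B=\sum_{i\ne j}\rho_i\rho_j\,\beta(X_i,X_j).$$

Write $\|\mu\|_*=\sup_\pi\|\pi(\mu)\|$, where $\pi$ runs over the continuous unitary representations of $G$ and $\pi(\mu)=\int\pi(g)\,d\mu(g)$. This norm is at most the total variation norm $\|\mu\|_1$.

Each $k\in\mathcal K_G$ has the form $k(gH,g'H)=\langle\pi(g)v,\pi(g')v\rangle$, where $v$ is fixed by $H$ and $\|v\|\le1$: take the action of $G$ on the complexified RKHS and $v=k(\cdot,o)$. Hence

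$$\Big\|\sum_i\rho_i\pi(X_i)v\Big\|^2\le n+\|\pi(B)\|.$$

The operator $\pi(B)$ is self-adjoint, so $\|\pi(B)\|^p=\|\pi(B^{*p})\|$. Fix $p=2\dim G+1$. Then

$$r_n(\mathbb P)^2\le n+\big(\mathbb E\|B^{*p}\|_*\big)^{1/p}.\tag{6}$$

To estimate the right side, we need three lemmas. The first follows from decoupling [6, Theorem 3.1.1] and repeated use of the type 2 inequality, proved for Schatten classes in [20].

**Lemma 11 ([6, 20]).** *Let $E$ be a Hilbert space or a Schatten class $S_q$, $2\le q<\infty$. For any finite family $w_{\mathbf i}\in E$ indexed by $a$-tuples of distinct indices,*

$$\mathbb E\Big\|\sum_{\mathbf i}\rho_{i_1}\cdots\rho_{i_a}w_{\mathbf i}\Big\|_E^2\le C(a,E)\sum_{\mathbf i}\|w_{\mathbf i}\|_E^2.$$

In the next two lemmas, (R) holds, $Z$ is a connected analytic submanifold of $G$, and $\Gamma$ is the group generated by $H^\circ$ and $Z^{-1}Z$.

**Lemma 12.** *Let $z\in Z$, and let $Z'$ be $z^{-1}Z$ or $Z^{-1}z$. Let $\mathfrak l$ be the Lie algebra generated by the subspaces $\mathrm{Ad}(g)\mathfrak h$, $g\in Z'$. Then $\Gamma$ is the connected Lie subgroup of $G$ with Lie algebra $\mathfrak l$.*

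*Proof.* Let $L$ be that subgroup. It is generated by the groups $gH^\circ g^{-1}$, $g\in Z'$, so $H^\circ\subset L\subset\Gamma$. Since $Z'$ and $Z^{-1}Z$ generate the same group, it remains to show $Z'\subset L$.

Let $g(s)$ be a smooth path in $Z'$ starting at $e$, and put $Y(s)=g'(s)g(s)^{-1}$. For $X\in\mathfrak h$, differentiating $\mathrm{Ad}(g(s))X\in\mathfrak l$ gives

$$[Y(s),\mathrm{Ad}(g(s))X]\in\mathfrak l.$$

Thus the compact connected group $H_s=g(s)H^\circ g(s)^{-1}$, which preserves $\mathfrak l$, fixes the class of $Y(s)$ in $\mathfrak g/\mathfrak l$. Averaging $Y(s)$ over $H_s$ gives an $H_s$-fixed vector in $Y(s)+\mathfrak l$. By (R), this vector lies in $\mathrm{Ad}(g(s))\mathfrak h\subset\mathfrak l$. Therefore $Y(s)\in\mathfrak l$ for all $s$, and the path stays in $L$. $\square$

In particular, $\mathfrak l$ does not depend on the choice of $Z'$. The group $\Gamma$ need not be closed, and we give it its own Lie group topology. We use the standard fact that a smooth map into $G$ with values in a connected Lie subgroup is smooth as a map into that subgroup.

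A *pattern* with $t$ labels is a sequence of pairs $(i_1,j_1),\dots,(i_p,j_p)$ with $i_l\ne j_l$, in which the labels that occur are exactly $1,\dots,t$. For $x\in Z^t$, define

$$F_x:(H^\circ)^{p+1}\to\Gamma,\qquad F_x(h)=h_0\,x_{i_1}^{-1}x_{j_1}\,h_1\cdots x_{i_p}^{-1}x_{j_p}\,h_p.$$

The image of $\kappa^{\otimes(p+1)}$ under $F_x$ is

$$W(x)=\beta(x_{i_1},x_{j_1})*\cdots*\beta(x_{i_p},x_{j_p}).$$

Let $F^l_x(h)$ be the product stopped after $h_l$. In invariant frames, the differential of $F_x$ is

$$D:\mathfrak h^{p+1}\to\mathfrak l,\qquad D(Y_0,\dots,Y_p)=\sum_{l=0}^p\mathrm{Ad}(F_x^l(h))Y_l.$$

Hence $\Delta(x,h)=\det(DD^T)$ is an analytic function on the connected manifold $Z^t\times(H^\circ)^{p+1}$.

**Lemma 13.** *If $t>2\dim G$, then $\Delta$ is not identically zero.*

*Proof.* Let $R_l$ be the maximum over $(x,h)$ of the rank of the differential of $F_x^l$. Then $R_0\le\dots\le R_p\le\dim\Gamma$. More than $\dim G$ of the pairs contain a label that has not occurred earlier. So for one such pair, say the $l$-th, we have $R_l=R_{l-1}$.

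Choose $(x,h)$ at which $F_x^{l-1}$ has rank $R_{l-1}$. By the constant rank theorem, $F_x^{l-1}$ maps a neighborhood of $h$ submersively onto a submanifold $S$ of dimension $R_{l-1}$.

Now vary the coordinate of $x$ that carries the new label. This leaves $F_x^{l-1}$ unchanged, while $g=x_{i_l}^{-1}x_{j_l}$ runs through a set $Z'$ as in Lemma 12. Take $w\in S$ and $h_l=e$. After right translation by $g^{-1}$, the range of the differential of $F_x^l$ is

$$T_wS+w\cdot\mathrm{Ad}(g)\mathfrak h.$$

Since $R_l=\dim S$, the left invariant vector fields from $\mathrm{Ad}(g)\mathfrak h$, $g\in Z'$, are tangent to $S$. Their iterated brackets are then tangent to $S$ as well, and by Lemma 12 these span $\mathfrak l$. Hence $\dim S\ge\dim\Gamma$, and $R_p=\dim\Gamma$. $\square$

**Proof of Theorem 3:** We must show that $r_n(\mathbb P)=o(n)$.

For $d=0,1,\dots,\dim G$ in turn, remove from $\mathbb P$ its restriction to a countable union of $d$-dimensional analytic submanifolds that carries as much of the remaining mass as possible. The maximum is attained, because such sets are closed under countable unions. This writes $\mathbb P$ as a countable mixture in which each component is carried by a connected analytic submanifold $Z$ and vanishes on all analytic submanifolds of smaller dimension. By (5) and dominated convergence, we may assume that $\mathbb P$ is one such component.

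The zero set of a non-zero analytic function $f$ on $Z$ is covered by countably many analytic hypersurfaces, given in charts by $\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\}$. It is therefore $\mathbb P$-null. By Fubini's theorem, zero sets of non-zero analytic functions are also null for finite products of $\mathbb P$ and $\kappa$.

Apply Lemma 13 to the pattern with $2p$ distinct labels. For $\mathbb P^{\otimes2p}$-almost every $x$, the map $F_x$ is a submersion almost everywhere. Thus $W(x)$ has a density with respect to left Haar measure on $\Gamma$, and the density can be chosen jointly measurable.

Fix $\epsilon>0$. Truncating the density at a large height and restricting it to a large compact subset of $\Gamma$, write $W=W'+W''$, where:

- $\mathbb E\|W''(X_1,\dots,X_{2p})\|_1\le\epsilon$;
- the measures $W'(x)$ have uniformly bounded densities supported in one compact set, on which $\|\cdot\|_1\le C_\epsilon\|\cdot\|_{L^2(\Gamma)}$.

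Now expand $B^{*p}$. There are $O(n^{2p-1})$ terms with a repeated index, each of norm at most one. Among the remaining terms, the parts $W''$ contribute at most $\epsilon n^{2p}$ in expectation. The parts $W'$ contribute at most $C_\epsilon n^p$, by Lemma 11 in $L^2(\Gamma)$ applied conditionally on the sample. Hence $\mathbb E\|B^{*p}\|_*=o(n^{2p})$, and (6) gives $r_n(\mathbb P)=o(n)$. $\square$

### A.2 Proof of Theorem 4

Since (R) fails, averaging over $H^\circ$ gives $Y\in\mathfrak g\setminus\mathfrak h$ fixed by $\mathrm{Ad}(H^\circ)$. Then $a_t=\exp(tY)$ commutes with $H^\circ$.

Let $V$ be a small ball around zero in a linear complement of $\mathfrak h\oplus\mathbb RY$. Because $H$ is compact, for small $t_0$ and $V$ the map $(h,s,w)\mapsto h\,a_s\exp w$ is a diffeomorphism from $H\times(-2t_0,2t_0)\times V$ onto a relatively compact open set $O\subset G$. Let $O'$ be the part with $h\in H^\circ$ and $|s|<t_0$.

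For $\omega\in\mathbb R$, put $f_\omega(h\,a_s\exp w)=e^{i\omega s}$ on $O$ and $f_\omega=0$ elsewhere. Write $L_gf=f(g^{-1}\cdot)$, and let $|\cdot|$ denote left Haar measure. Since $L_hf_\omega=f_\omega$ for $h\in H$, the kernel

$$k_\omega(gH,g'H)=|O|^{-1}\,\mathrm{Re}\langle L_gf_\omega,L_{g'}f_\omega\rangle_{L^2(G)}$$

belongs to $\mathcal K_G$.

Identify a real signed measure $\mu$ on $[0,t_0]$ with its image under $t\mapsto a_to$. On $O'$ we have $L_{a_t}f_\omega=e^{-i\omega t}f_\omega$. Therefore

$$\|\mu k_\omega\|_{\mathcal H}=|O|^{-1/2}\Big\|\int L_{a_t}f_\omega\,d\mu(t)\Big\|_{L^2(G)}\ge c_0\Big|\int e^{-i\omega t}\,d\mu(t)\Big|,\qquad c_0=\sqrt{|O'|/|O|}.$$

If $\mu$ is supported on finitely many rationally independent numbers, Kronecker's theorem now gives

$$\|\mu\|_G\ge c_0\|\mu\|_1.\tag{7}$$

Let $\mathbb P=\mathbb Q$ be uniform on $[0,t_0]$. The $m+n$ sample points are almost surely rationally independent, so (7) proves (i).

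For (ii), let $\mathbb P',\mathbb Q'$ be the empirical measures of two independent samples of size $N$ from $\mathbb P$. By (i), $\gamma(\mathbb P',\mathbb Q')\ge2c_0$ almost surely. Draw $m$ points from $\mathbb P'$ and $n$ from $\mathbb Q'$. Conditionally on no atom being drawn twice, their joint law, averaged over $\mathbb P',\mathbb Q'$, is $\mathbb P^{\otimes(m+n)}$. The averaged law is thus within total variation distance $(m^2+n^2)/N$ of $\mathbb P^{\otimes(m+n)}$.

Considering the event $\{\hat\gamma\ge c_0\}$, the risk at $(\mathbb P,\mathbb P)$ and the average risk at $(\mathbb P',\mathbb Q')$ sum to at least $c_0(1-(m^2+n^2)/N)$. Let $N\to\infty$. $\square$

### A.3 Proof of Theorem 6

By (4), it suffices to prove $r_n(\mathbb P)\le C\sqrt n$. Use a partition of unity, local analytic sections of $G\to M$, and (5). We may then assume that $\mathbb P$ has a bounded, compactly supported density on a connected analytic submanifold $Z\subset G$.

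We keep the notation of A.1 and let the coordinates of $x$ range over the support of $\mathbb P$. All the measures $W(x)$ are then supported in one compact set $\Omega_0\subset\Gamma$.

*Step 1: reduction to a single operator.* Fix a non-empty, relatively compact open set $O\subset\Gamma$, and put $\Omega=\Omega_0^{-1}O$. For a signed measure $\mu$ on $\Omega_0$, define

$$T_\mu:L^2(\Omega)\to L^2(\Gamma),\qquad T_\mu f(g)=\int f(y^{-1}g)\,d\mu(y).$$

Clearly $\|T_\mu\|\le\|\mu\|_1$. We claim that

$$\|\mu\|_*\le(|\Omega|/|O|)^{1/2}\,\|T_\mu\|,\tag{8}$$

which is a local form of Fell's absorption principle. The operator $T_\mu$ has the same norm on Hilbert space valued functions. Given $\pi$ and a unit vector $v$, apply it to $f(g)=\mathbf 1_\Omega(g)\pi(g^{-1})v$. For $g\in O$ we get $T_\mu f(g)=\pi(g^{-1})\pi(\mu)v$, and (8) follows.

*Step 2: a Schatten norm bound.* We show that there is $q\in[2,\infty)$ such that, for every pattern with $t>p$ labels,

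$$\mathbb E\|T_{W(X_1,\dots,X_t)}\|_{S_q}^2<\infty.\tag{9}$$

By Lemma 13, $\Delta$ is a non-zero analytic function. By the Weierstrass preparation theorem, some negative power of it is integrable on any given compact set. For $0<\eta\le1$, put

$$b(x,\eta)=\kappa^{\otimes(p+1)}\{h:\Delta(x,h)<\eta\}.$$

Since $\mathbb P$ has a bounded density, $\mathbb E\,b(X,\eta)\le C\eta^c$.

Write $W(x)=W'+W''$, where $W''$ is the image of the part $\{\Delta<\eta\}$, so that $\|W''\|_1=b(x,\eta)$. We next bound the density of $W'$.

In finitely many charts, the first two derivatives of $F_x$ are bounded uniformly in $x$. At a point $h$ with $\Delta(x,h)\ge\eta$, the $\dim\Gamma$ singular values of the differential are therefore at least $c\sqrt\eta$. Supplement $F_x$ by the linear projection onto the kernel of this differential. On a ball of radius $c'\sqrt\eta$ around $h$, the supplemented map is injective and all its singular values are at least $c''\sqrt\eta$. So the image under $F_x$ of Haar measure on this ball has density at most $C\eta^{-C}$. At most $C\eta^{-C}$ such balls cover $\{\Delta\ge\eta\}$. Hence $W'$ has density at most $C\eta^{-C_1}$ for some $C_1>0$.

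It follows that $T_{W'}$ has an integral kernel bounded by $C\eta^{-C_1}$ and supported in a fixed compact set. Its Hilbert–Schmidt norm is thus at most $C\eta^{-C_1}$. Consequently, the $l$-th singular value of $T_{W(x)}$ satisfies

$$s_l\le C\eta^{-C_1}l^{-1/2}+b(x,\eta).$$

Take $\eta=l^{-1/(4C_1)}$ and use $b^2\le b$. This gives $(\mathbb Es_l^2)^{1/2}\le Cl^{-c_1}$ for some $c_1>0$. Since $\|T\|_{S_q}\le\sum_{j\ge0}2^{j/q}s_{2^j}$, (9) holds for $q>\max(2,1/c_1)$. There are finitely many patterns, so one $q$ serves for all.

*Step 3: counting.* Group the terms of $B^{*p}$ by the pattern of equalities among their $2p$ indices. A pattern with $t\le p$ labels has at most $n^p$ terms, each of norm at most one.

Suppose $t>p$. Let $a$ labels occur an odd number of times and $a'$ labels an even number of times, so that $a+2a'\le2p$. Fix the indices assigned to the even labels, in at most $n^{a'}$ ways. The remaining sum is a Rademacher chaos of order $a$. By (8), Lemma 11 in $S_q$, and (9), its expected norm is at most $Cn^{a/2}$. The pattern therefore contributes at most $Cn^{a'+a/2}\le Cn^p$.

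Thus $\mathbb E\|B^{*p}\|_*\le Cn^p$, and (6) gives $r_n(\mathbb P)\le C\sqrt n$. $\square$

### A.4 Proof of Theorem 7

Call a uniformly bounded class $\mathcal G$ of complex functions *polynomial* if there are $A,a$ such that its covering numbers satisfy

$$\mathcal N(\mathcal G,L^2(\mu),\epsilon)\le A\epsilon^{-a}$$

for all finitely supported probability measures $\mu$ and all $0<\epsilon\le1$. These are the Euclidean classes of [12]. The property is preserved by finite unions, sums, products, real parts and composition with a fixed map. Bounded VC-subgraph classes have it [21, Theorem 2.6.7].

The entropy bound for Rademacher chaos ([1], [6, Corollary 5.1.8]; see also [18, Lemma 8]) applies to any class of real functions on $M\times M$ bounded by one. With $\mu$ uniform on the pairs $(x_i,x_j)$, $i<j$, it gives

$$U_m(\mathcal G;\{x_i\})\le C\Big(1+\int_0^1\log\mathcal N(\mathcal G,L^2(\mu),\epsilon)\,d\epsilon\Big).\tag{10}$$

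Moreover, $U_m$ does not increase on passing to mixtures of total mass at most one. So it suffices to write the kernels in $\mathcal K_G$ as mixtures from a polynomial class. The next two lemmas provide such classes.

**Lemma 14.** *Let $H\subset O(d)$ be compact and connected, with no non-zero fixed vector, and put $j_\omega(z)=\int_He^{i\langle\omega,hz\rangle}dh$. Then $\{j_\omega:\omega\in\mathbb R^d\}$ is polynomial. If $H$ acts irreducibly, then also $|j_\omega(z)|\le C(|\omega||z|)^{-\alpha}$ for some $\alpha>0$.*

*Proof.* Let $E$ be the finite-dimensional real space spanned by the functions $f_{\omega,z}(h)=\langle\omega,hz\rangle$, with the supremum norm. Put $I(f)=\int_He^{if}dh$. The map $I$ is 1-Lipschitz, and we claim that

$$|I(f)|\le C\|f\|^{-\alpha},\qquad f\in E.\tag{11}$$

Since $H$ fixes no non-zero vector, the elements of $E$ have mean zero. So each $f_0$ on the unit sphere of $E$ is a non-constant analytic function, and near each point of $H$ one of its derivatives of some order $l\ge1$ is bounded away from zero.

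Van der Corput's estimate [19, Chapter VIII, Proposition 5] states that $|\int e^{isf_0}\chi|\le Cs^{-1/l}$ for a smooth cutoff $\chi$ supported in such a neighborhood. The constant is controlled by $\chi$, the lower bound on the derivative, and the $C^{l+1}$ norm of the phase. A partition of unity therefore gives $|I(sf)|\le Cs^{-\alpha}$ for all $f$ near $f_0$. Compactness of the unit sphere proves (11).

In the irreducible case, $f_{\omega,z}\ne0$ whenever $\omega,z\ne0$. By compactness, $\|f_{\omega,z}\|\ge c|\omega||z|$, which gives the stated decay.

Now fix a basis of $E$, and let $[f]_R$ be $f$ with each coordinate clipped to $[-R,R]$. Either $[f]_R=f$, or both have norm at least $cR$. By (11), $|I(f)-I([f]_R)|\le\epsilon$ for all $f$ when $R=C\epsilon^{-1/\alpha}$.

Each coordinate of $f_{\omega,z}$ is linear in $z$, and linear functions clipped to $[-1,1]$ form a VC-subgraph class [21, Lemmas 2.6.15 and 2.6.18]. As $\omega$ varies, each coordinate of $[f_{\omega,\cdot}]_R$ therefore has $\epsilon$-covering number at most $C(R/\epsilon)^C$. Since $I$ is Lipschitz and $\dim E$ is fixed, the lemma follows. $\square$

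On a symmetric space, the role of $j_\omega$ is played by the pd *spherical functions* $\varphi(gH)=\langle\pi(g)v_0,v_0\rangle$. Here $\pi$ is irreducible and the unit vector $v_0$ spans its space of $H$-fixed vectors.

**Lemma 15.** *Let $M=G/H$ be a simply connected irreducible symmetric space of compact or non-compact type, with $G$ the identity component of its isometry group. Its pd spherical functions form a polynomial class.*

*Proof.* In the compact case, replace $G$ by its simply connected cover. In both cases $H$ is connected and acts irreducibly on $\mathfrak p\cong T_oM$, and $\dim\mathfrak p\ge2$. Let $\mathfrak a\subset\mathfrak p$ be a maximal abelian subspace, identified with its dual, and let $j_\omega$ refer to the action of $H$ on $\mathfrak p$.

*Step 1: local approximation.* We attach to each $\varphi$ a frequency $\omega\in\mathfrak a$ such that

$$|\varphi(\mathrm{Exp}\,X)-j_\omega(X)|\le C(|X|+|\omega||X|^2)\qquad\text{for }|X|\le c.\tag{12}$$

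This is a quantitative form of the Mehler–Heine formula [3].

In the non-compact case, Harish-Chandra's formula and the Helgason–Johnson theorem [10, Chapter IV, Theorems 4.3 and 8.1] give

$$\varphi(gH)=\varphi_\lambda(gH)=\int_He^{\langle i\lambda-\varrho,\,A(h^{-1}gh)\rangle}dh,\qquad\lambda\in\mathfrak a_{\mathbb C},\quad|\mathrm{Im}\,\lambda|\le|\varrho|.\tag{13}$$

Here $\varrho$ is the half sum of the positive roots and $A$ is the Iwasawa projection. For $X\in\mathfrak p$, we have $|A(\exp X)|\le|X|$ and $A(\exp X)=\mathrm{pr}_{\mathfrak a}X+O(|X|^2)$. Take $\omega=\mathrm{Re}\,\lambda$.

In the compact case, write $\mathfrak g=\mathfrak h+i\mathfrak p$, where $\mathfrak h+\mathfrak p$ is the non-compact dual. By the Cartan–Helgason theorem [10, Chapter V, Theorem 4.1], $\pi$ is determined by its highest weight $\omega$, which lies in a lattice in $\mathfrak a$. A highest weight vector $v$ can be normalized so that $\int_H\pi(h)v\,dh=v_0$. Near the identity, the Iwasawa decomposition extends holomorphically, and $\langle\pi(g)v,v_0\rangle=e^{\langle\omega,A(g)\rangle}$. Hence

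$$\varphi(\mathrm{Exp}\,X)=\int_He^{\langle\omega,\,A(h^{-1}\exp(iX)h)\rangle}dh.$$

In both cases the exponent equals $i\langle\omega,h^{-1}X\rangle+O(|X|+|\omega||X|^2)$. This proves (12) when $|\omega||X|^2\le1$. Otherwise (12) is trivial, since both functions are bounded by one.

*Step 2: high frequencies are negligible away from the fixed points.* Let $\Sigma$ be the set of $H$-fixed points of $M$. In the compact case it is finite, because it is discrete. In the non-compact case it is $\{o\}$, by uniqueness of geodesics.

Let $\Lambda=|\omega|$ be large, and suppose $d(x,\Sigma)>\Lambda^{-3/4}$. The orbit $Hx$ is not contained in the closed ball of radius $\Lambda^{-3/4}$ around $x$, since otherwise its Riemannian center of mass would be a fixed point in that ball.

Put $s=\Lambda^{-5/6}$ and $N=\lfloor\Lambda^{1/12}\rfloor$. The orbit is connected, so it contains points $x_1,\dots,x_N$ with $d(x,x_l)=ls$. Their mutual distances lie in $[s,2\Lambda^{-3/4}]$. Write $u_{gH}=\pi(g)v_0$. By (12) and the decay in Lemma 14,

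$$|\langle u_{x_l},u_{x_{l'}}\rangle|\le C(\Lambda^{-1/2}+\Lambda^{-\alpha/6})\qquad(l\ne l').$$

Since $\langle u_{x_l},v_0\rangle=\varphi(x)$ for every $l$,

$$|\varphi(x)|^2\le\Big\|\frac1N\sum_{l=1}^Nu_{x_l}\Big\|^2\le C\Lambda^{-c}.\tag{14}$$

*Step 3: covering the high frequencies.* For $z=g_zo\in\Sigma$, the vector $u_z$ is $H$-fixed, so $u_z=\theta_zv_0$ with $|\theta_z|=1$. Consequently $\varphi(g_z\mathrm{Exp}\,X)=\theta_z\varphi(\mathrm{Exp}\,X)$.

Fix small disjoint balls around the points of $\Sigma$. Define $\varphi^\flat(g_z\mathrm{Exp}\,X)=\theta_zj_\omega(X)$ on these balls, and $\varphi^\flat=0$ elsewhere. By Lemma 14, the functions $\varphi^\flat$ form a polynomial class.

Within distance $\Lambda^{-3/4}$ of $\Sigma$, use (12). Elsewhere, use (14) and the decay of $j_\omega$. Together these give $\|\varphi-\varphi^\flat\|_\infty\le C\Lambda^{-c}$. So the spherical functions with $|\omega|\ge\Lambda_\epsilon:=C\epsilon^{-1/c}$ have $\epsilon$-covering number at most $C\epsilon^{-C}$.

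*Step 4: covering the low frequencies.* In the compact case, only $O(\Lambda_\epsilon^{\dim\mathfrak a})$ functions remain.

In the non-compact case, we use the bound

$$|\varphi_\lambda(\mathrm{Exp}\,X)|\le Ce^{-c|X|},\tag{15}$$

with constants independent of $\lambda$. If $\dim\mathfrak a\ge2$, it holds for every pd spherical function other than the constant one [5, 13].

If $\dim\mathfrak a=1$, the Laplace eigenvalue $-(\lambda^2+\varrho^2)$ is real, so $\lambda$ is real or purely imaginary. For real $\lambda$, (15) follows from $|\varphi_\lambda|\le\varphi_0$ and Harish-Chandra's estimate $\varphi_0(\mathrm{Exp}\,X)\le C(1+|X|)e^{-|\varrho||X|}$. The function $\eta\mapsto\varphi_{i\eta}(x)$ is even, and convex by (13). The functions $\varphi_{i\eta}$ are thus totally ordered, and so form a VC-subgraph class.

It remains to cover the functions that satisfy (15) and have $|\omega|<\Lambda_\epsilon$. They are at most $\epsilon/2$ in modulus when $|X|\ge C\log(2/\epsilon)$. For smaller $|X|$, (13) gives

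$$|\varphi_\lambda(\mathrm{Exp}\,X)-\varphi_{\lambda'}(\mathrm{Exp}\,X)|\le|\lambda-\lambda'|\,|X|\,e^{2|\varrho||X|}\le C\epsilon^{-C}|\lambda-\lambda'|.$$

A net of at most $C\epsilon^{-C}$ parameters therefore covers them in the supremum norm. $\square$

**Proof of Theorem 7:** In case (a), Bochner's theorem and averaging over $H^\circ$ write each $k\in\mathcal K_G$ as a mixture, of mass at most one, of the kernels $\mathrm{Re}\,j_\omega(x-y)$. Lemma 14 for $H^\circ$ and (10) then bound $U_m$.

In case (b), pull the kernels back to the universal cover $\mathbb R^d\times M_1\times\dots\times M_r$, where each $M_i=G_i/H_i$ is as in Lemma 15 [9]. The lifts of the Killing fields of $M$ generate a group that preserves these kernels. This group contains the transvection group $\mathbb R^d\times\prod_iG_i$ and is contained in $(\mathbb R^d\rtimes SO(d))\times\prod_iG_i$. It therefore equals $(\mathbb R^d\rtimes H_0)\times\prod_iG_i$, where $H_0$ is the image of $H^\circ$ in $SO(d)$. By (R), $H_0$ fixes no non-zero vector.

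By the Bochner–Godement theorem [22, Chapter 9], each pulled-back kernel is a mixture, of mass at most one, of pd spherical functions of this product. These are products of a function $j_\omega$ and spherical functions of the $M_i$. By Lemmas 14 and 15 they form a polynomial class. Applying (10) to their real parts, at arbitrary lifts of $x_1,\dots,x_m$, bounds $U_m$.

Finally, $r_n(\mathbb P)^2\le n+2n\sup_xU_n(\mathcal K_G;\{x_i\})$, so (4) gives (3). $\square$

### A.5 Proof of Corollary 8

In (ii), each $\psi$ is a mixture of the functions $t\mapsto J_0(\sigma t)$. These form a polynomial class, by Lemma 14 with $H=SO(2)$. Composing with $\tau$ preserves the constants $A,a$, so (10) gives a universal bound.

Each space in (i) contains a distance-preserving copy of a surface of the same diameter. After rescaling, this surface is the Euclidean plane, the 2-sphere, the real projective plane or the real hyperbolic plane. It is obtained by restricting to real coordinates and setting the surplus coordinates to zero.

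Restricting the kernel to this surface shows that $\psi$ is a mixture of the surface's pd spherical functions, viewed as functions of the distance. Those of the projective plane are among those of the sphere. By Lemmas 14 and 15, the four resulting classes are polynomial. Composing with the rescaled distance of $M$ preserves their constants, and (10) completes the proof. $\square$
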